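\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RG}{\mathcal{R}_{\mathrm{G}}}
\newcommand{\sm}[1]{\mathsf{#1}}

\begin{document}

\title{Multiaccess Channels with State Known to One Encoder: Non-Gaussian Dirty Paper Coding Can Outperform Every Gaussian Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian multiaccess channel with independent messages, unit noise variance, and an additive Gaussian state of variance $Q$. One encoder, with power $P_1$, knows the state non-causally. The other, with power $P_2$, does not. The best known inner bound uses the generalized dirty paper coding of Kotagiri and Laneman. We prove that for some parameters this bound is not the capacity region, even if it is extended by power control and by Gaussian vectors of arbitrary dimension.

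To do so we derive a larger inner bound, in which the informed encoder transmits the score of a non-Gaussian random variable. In the regime $P_2\le1$, $1/Q\ll P_1/P_2\ll1/\sqrt Q$, the new bound determines the capacity region to within $o(P_1/Q)$ nats. In the same regime, the best rate that Gaussian strategies give the uninformed encoder is below its capacity by $(1-P_2+o(1))P_1/(2Q)$. The gain is small, a fraction of about $(1-P_2)/Q$ of the rate, but it occurs for every $P_2\in(0,1)$, every sufficiently large $Q$, and an interval of values of $P_1$. We also give an example with explicit parameters.
\end{abstract}

\section{Introduction}
Two encoders send independent messages to one decoder over the multiaccess channel (MAC)
\begin{equation}\label{eq:channel}
Y=X_1+X_2+S+Z,
\end{equation}
where the state $S$ and the noise $Z$ are Gaussian and memoryless. The first encoder sees the whole state sequence before it transmits. The second encoder and the decoder do not see it. We ask whether Gaussian coding distributions suffice to achieve the capacity region, and we show that they do not always suffice.

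\subsection{Motivation}
The channel (\ref{eq:channel}) models a cognitive transmitter that shares a receiver with an ordinary transmitter in the presence of interference. The auxiliary codeword of the informed encoder does two jobs. It carries a message, and it gives the decoder a description of the interference, which helps the uninformed encoder. A Gaussian auxiliary variable is optimal for the first job \cite{costa}. For the second job, the error of the description acts as noise on the uninformed encoder, and a non-Gaussian error may be less harmful than a Gaussian one. The question is whether this benefit can exceed its cost.

\subsection{Background}
Kotagiri and Laneman \cite[Theorem~1]{kl} combine Gel'fand-Pinsker coding \cite{gp} with multiaccess coding to obtain an inner bound for discrete channels. They evaluate it for (\ref{eq:channel}) with jointly Gaussian variables \cite[Theorem~2]{kl} and call the scheme generalized dirty paper coding (GDPC). Philosof, Zamir, Erez and Khisti \cite{pzek} treat strong interference with lattice strategies and time sharing. Sun \emph{et al.} \cite{sun} study the helper problem, in which the informed encoder has no message, and show that Gaussian strategies are optimal for a wide range of parameters.

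The closest work is that of Yang, Liang, Shamai and Poor \cite{ylsp}. They prove that GDPC achieves the sum capacity for all parameters, and the whole capacity region for some. They identify the bound of \cite{kl} as the best known inner bound, and they leave open whether Gaussian distributions optimize it \cite[Section~II-B]{ylsp}.

Similar questions arise for interference channels. Abbe and Zheng \cite{az} improve on fixed Gaussian inputs by Hermite perturbations. Beating Gaussian inputs \emph{with power control} is harder; see \cite{cnnw,liu}. A recent preprint \cite{hk} gives a counterexample to the optimality of Gaussian Han-Kobayashi coding. Our proofs do not use these results. We do use a familiar idea from the theory of capacity per unit cost \cite{verdu}: rare large pulses are efficient against noise with light tails.

\subsection{Main Contributions and Organization of the Paper}
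We answer the question of \cite{ylsp} in the negative. The noise variance is one throughout.
\begin{itemize}
\item Theorem~\ref{thm:inner} gives an inner bound that contains \cite[Theorem~2]{kl} for all parameters. It attaches a dirty paper code to every sufficiently regular log-concave density.
\item Theorem~\ref{thm:gauss} gives, for $Q\ge10^4$ and $P_1\le1$, a linear inequality satisfied by all Gaussian strategies, in any dimension and with any power control. Section~\ref{sec:example} gives an explicit achievable pair that violates it.
\item Theorem~\ref{thm:asym} treats the regime $P_2\le1$, $1/Q\ll P_1/P_2\ll1/\sqrt Q$. There the new inner bound is within $o(P_1/Q)$ of the outer bound of \cite{ylsp}, while Gaussian strategies leave a gap of $(1-P_2+o(1))P_1/(2Q)$ on the axis $R_1=0$.
\end{itemize}
We do not determine the capacity region exactly, and we prove a strict gain only at low power and large state variance.

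Section~\ref{sec:def} contains the definitions. Section~\ref{sec:main} presents the bounds, the example and the asymptotic analysis. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Notations and Definitions}\label{sec:def}
Rates are in nats, and $x_+=\max\{x,0\}$. In (\ref{eq:channel}), $S\sim\mathcal N(0,Q)$ and $Z\sim\mathcal N(0,1)$ are independent and i.i.d.\ over time. A noise variance $N$ is covered by dividing $P_1,P_2,Q$ by $N$. We write $Y_0=X_1+S+Z$.

\begin{definition}
A code of length $n$ has independent uniform messages $W_1,W_2$ of rates $R_1,R_2$, encoders $X_1^n(W_1,S^n)$ and $X_2^n(W_2)$ with $\|X_j^n\|^2\le nP_j$ almost surely, and a decoder that observes $Y^n$. The capacity region $\cC$ is the closure of the set of rate pairs for which the average error probability can be made to vanish.
\end{definition}

\begin{definition}
A \emph{strategy} of dimension $k$ is a joint law of $(S,U,X_1,X_2)$ for $k$ uses of (\ref{eq:channel}), such that $(S,U,X_1)$, $X_2$ and $Z$ are independent and $I(U;S)<\infty$. Its powers are $p_j=\E\|X_j\|^2/k$. Its rates are given by
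\begin{align*}
kr_1&=I(U;Y|X_2)-I(U;S)=I(U;Y_0)-I(U;S),\\
kr_2&=I(X_2;Y|U),\\
kr_3&=I(U,X_2;Y)-I(U;S)=kr_1+I(X_2;Y).
\end{align*}
Here $U$ is a real vector of any finite dimension. The strategy is \emph{Gaussian} if $(S,U,X_1,X_2)$ is jointly Gaussian.
\end{definition}

\begin{definition}
A \emph{mixture} assigns weights summing to one to finitely many strategies. Bars denote weighted averages. The mixture is \emph{admissible} if $\bar p_1\le P_1$ and $\bar p_2\le P_2$. For a family $\mathcal F$ of strategies, $\cR(\mathcal F)$ is the closure of the set of nonnegative pairs with
\[
R_1<\bar r_1,\qquad R_2<\bar r_2,\qquad R_1+R_2<\bar r_3
\]
for some admissible mixture from $\mathcal F$. We write $\RG$ for the region of the family of all Gaussian strategies.
\end{definition}

The regions $\cR(\mathcal F)$ are convex. The region of \cite[Theorem~2]{kl} uses Gaussian strategies with $k=1$ and powers $(P_1,P_2)$, so it lies in $\RG$. We write $C_2$ and $C_{2,\mathrm G}$ for the largest $R_2$ in $\cC$ and in $\RG$. Thus $C_2$ is the capacity of the helper problem.

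\begin{proposition}[{\cite[Theorem~1]{kl}}]\label{prop:kl}
For every family $\mathcal F$, we have $\cR(\mathcal F)\subseteq\cC$.
\end{proposition}

The cited theorem is stated for finite alphabets, and the mixture plays the role of its time-sharing variable. It extends in the usual way. Work with blocks of a common length. Quantize $S$, $U$ and the inputs, rounding the inputs toward zero and shrinking them slightly. This does not increase $I(U;S)$, and typical codewords then meet the power constraints. The other three terms equal $I(U;X_2,Y)$, $I(X_2;U,Y)$ and $I(U,X_2;Y)$, so they are lower semicontinuous as the quantization is refined. Finally, quantize $Y$.

We will use Costa's strategy \cite{costa} with powers $(p_1,p_2)$. It has Gaussian inputs independent of $S$, and $U=S+(1+1/p_1)X_1$, with $U$ constant if $p_1=0$. Since $Y-U=X_2+Z-X_1/p_1$, its rates satisfy
\begin{equation}\label{eq:costa}
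r_1=\tfrac12\ln(1+p_1),\quad r_2\ge\tfrac12\ln\Big(1+\frac{p_1p_2}{1+p_1}\Big),\quad r_3=r_1+\tfrac12\ln\Big(1+\frac{p_2}{Q+1+p_1}\Big).
\end{equation}

\section{Gaussian Memoryless Channel}\label{sec:main}

\subsection{Inner and Outer Bounds on the Capacity Region}

\begin{definition}\label{def:score}
Let $\Xi$ be independent of $S$ and have density $e^{-\Phi}$ on $\mathbb R$. Assume that $\Phi$ is convex, that $\Phi'$ is locally absolutely continuous, and that $\E\Phi'(\Xi)^2$ and $\sigma^2=\mathrm{Var}\,\Phi''(\Xi)$ are finite. A \emph{score strategy} takes
\[
X_1=-\Phi'(\Xi),\qquad U=S+X_1-\Xi,
\]
and an independent zero-mean input $X_2$ with $|X_2|\le A$ for some $A$. Let $\cR^i$ be the region of the family of all Gaussian strategies and all score strategies.
\end{definition}

\begin{theorem}\label{thm:inner}
For all $P_1,P_2,Q>0$ we have $\RG\subseteq\cR^i\subseteq\cC$. For a score strategy with powers $(p_1,p_2)$, the quantity $\Delta=h(\Xi+Z)-h(\Xi)$ is at most $\frac12\ln(1+p_1)$, and
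\begin{subequations}
\begin{align}
r_1&\ge\E\ln(1+\Phi''(\Xi))-\Delta\ \ge\ \tfrac12\ln(1+p_1)-\tfrac12\sigma^2,\label{eq:r1}\\
r_2&\ge I(X_2;X_2+\Xi)-\tfrac12p_1,\label{eq:r2}\\
r_3&\ge r_1+\frac{p_2}{2Q}-\frac{p_2}{2Q^2}-\frac{p_1}{2Q}-\frac{p_2^2}{4Q^2}\,e^{(A^2+p_2)/Q}.\label{eq:r3}
\end{align}
\end{subequations}
\end{theorem}

\noindent\textbf{Proof:} The power $p_1=\E\Phi'(\Xi)^2$ is the Fisher information $J(\Xi)$, and integration by parts gives $\E\Phi''(\Xi)=p_1$. By de Bruijn's identity and Stam's inequality \cite{stam},
\begin{equation}\label{eq:debruijn}
\Delta=\frac12\int_0^1J(\Xi+\sqrt sZ)\,ds\le\frac12\int_0^1\frac{p_1\,ds}{1+sp_1}=\frac12\ln(1+p_1).
\end{equation}
The map $x\mapsto x+\Phi'(x)$ is strictly increasing, so
\[
h(U|S)=h(\Xi+\Phi'(\Xi))=h(\Xi)+\E\ln(1+\Phi''(\Xi)).
\]
As $U$ has finite variance, $I(U;S)<\infty$, and the inclusions follow from Proposition~\ref{prop:kl}.

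We have $r_1=h(U|S)-h(U|Y_0)$ and $h(U|Y_0)\le h(Y_0-U)=h(\Xi+Z)$. This is the first inequality in (\ref{eq:r1}). The second derivative of $\ln(1+x)$ is at least $-1$ for $x\ge0$. Hence $\E\ln(1+\Phi''(\Xi))\ge\ln(1+p_1)-\sigma^2/2$, which gives the second.

Since $X_2$ is independent of $U$ and $Y-U=X_2+\Xi+Z$,
\[
r_2\ge h(X_2+\Xi+Z)-h(\Xi+Z)\ge h(X_2+\Xi)-h(\Xi)-\Delta .
\]
This proves (\ref{eq:r2}).

For (\ref{eq:r3}), put $V=X_2/\sqrt{Q+1}$ and $z=\E V^2$, and let $G$ be an independent standard normal variable. Since $X_1$ is independent of $(S,X_2,Z)$,
\[
I(X_2;Y)\ge h(X_2+S+Z)-\tfrac12\ln\big(2\pi e(Q+1+p_1)\big)\ge I(V;V+G)-\frac{p_1}{2Q}.
\]
The density of $V+G$ relative to that of $G$ is $L(t)=\E e^{tV-V^2/2}$, and
\[
I(V;V+G)=z/2-\E[L(G)\ln L(G)].
\]
Jensen's inequality gives $L\ge e^{-z/2}$. Taylor's theorem then gives $L\ln L\le L-1+e^{z/2}(L-1)^2/2$. Also $\E L(G)=1$ and, with $V'$ an independent copy of $V$,
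\[
\E(L(G)-1)^2=\E e^{VV'}-1=\sum_{j\ge2}\frac{(\E V^j)^2}{j!}\le z^2\sum_{j\ge2}\frac{(A^2/Q)^{j-2}}{j!}\le\frac{z^2}2e^{A^2/Q}.
\]
Now use $p_2/Q-p_2/Q^2\le z\le p_2/Q$. This completes the proof.

\medskip
\noindent\textit{Remarks:}
\begin{itemize}
\item If $\Xi$ is Gaussian, then $(X_1,U)$ is Costa's choice and $\sigma=0$.
\item The variable $\Xi$ is the error with which $U$ describes the interference $S+X_1$. By (\ref{eq:r1}), reshaping it costs the informed encoder at most $\sigma^2/2$. Steepening a far tail of $\Xi$ keeps $\sigma$ small, yet it makes a large pulse from the uninformed encoder much easier to detect.
\end{itemize}

We compare all bounds with the following sum rate and polygons:
\begin{gather*}
R^*=\tfrac12\ln(1+P_1)+\frac{P_2}{2Q},\\
\mathcal P(t)=\big\{(R_1,R_2)\in\mathbb R_+^2:\ R_1\le\tfrac12\ln(1+P_1),\ R_1+R_2\le R^*-t\big\}.
\end{gather*}
The next proposition is a simplified form of the outer bound of \cite{ylsp}. The theorem after it shows that a Gaussian strategy must give up sum rate in order to favor the uninformed encoder. Both are proved in Appendix~\ref{app:gauss}.

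\begin{proposition}\label{prop:outer}
If $Q\ge10^4$ and $P_1\le1$, then $\cC\subseteq\mathcal P(0)$.
\end{proposition}

\begin{theorem}\label{thm:gauss}
Let $Q\ge10^4$, $P_1\le1$ and $\lambda=\big(1-4\sqrt{(\ln Q)/Q}\big)/Q$. Every pair in $\RG$ satisfies
\begin{equation}\label{eq:gauss}
R_1+R_2+\lambda R_2\le R^*+\Big(P_1+\frac1Q\Big)\frac{P_2}{2Q}.
\end{equation}
In particular,
\begin{equation}\label{eq:gausshelper}
C_{2,\mathrm G}\le R^*-\frac{\lambda R^*}{1+\lambda}+\Big(P_1+\frac1Q\Big)\frac{P_2}{2Q}.
\end{equation}
\end{theorem}

In our constructions the uninformed encoder transmits in only a small fraction of the channel uses. The following lemma gives the resulting rate.

\begin{lemma}\label{lem:mix}
Suppose that a strategy with powers $(p_1,p_2)$ has $r_1>0$ and
\[
r_3\ge\tfrac12\ln(1+p_1)+\frac{p_2}{2Q}-D,\qquad D\ge0.
\]
Put $\theta=P_2/p_2$, and suppose that $\theta<1$, $\theta p_1\le P_1$, $\theta r_2\ge R^*$ and
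\begin{equation}\label{eq:loss}
t:=\theta\Big(D+\frac{(p_1-P_1)^2}{4(1-\theta)}\Big)<R^*.
\end{equation}
Then $(0,R^*-t)\in\cR(\mathcal F)$ for every family $\mathcal F$ that contains this strategy and Costa's strategies.
\end{lemma}

\noindent\textbf{Proof:} Give the strategy weight $\theta$. Give weight $1-\theta$ to Costa's strategy with powers $\big((P_1-\theta p_1)/(1-\theta),\,0\big)$. This mixture is admissible, with $\bar r_1>0$ and $\bar r_2\ge R^*$. The power of the informed encoder has mean $P_1$ and variance $\theta(p_1-P_1)^2/(1-\theta)$ over the mixture. The second derivative of $\frac12\ln(1+x)$ is at least $-\frac12$, so $\bar r_3\ge R^*-t$. This completes the proof.

\subsection{Numerical Example}\label{sec:example}

\begin{proposition}\label{prop:example}
For $Q=10^8$, $P_1=6.7\cdot10^{-9}$ and $P_2=0.008$,
\[
C_{2,\mathrm G}\le R^*-3.3\cdot10^{-17}<R^*-3.1\cdot10^{-17}\le C_2 .
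\]
\end{proposition}

\noindent\textbf{Proof:} Here $3.389\cdot10^{-9}<R^*<3.39\cdot10^{-9}$ and $\lambda/(1+\lambda)>0.998\cdot10^{-8}$. The last term of (\ref{eq:gausshelper}) is $6.68\cdot10^{-19}$. This gives the first inequality.

For the last inequality, let $E$ be exponential with mean one. Put $p_1=5\cdot10^{-7}$ and $\Xi=(\ln E)/\sqrt{p_1}$. Then $\Phi'(\Xi)=\sqrt{p_1}(E-1)$ and $\Phi''(\Xi)=p_1E$. Let $X_2=A(T-q)$, where $A=2/\sqrt{p_1}$ and $T$ is Bernoulli with mean $q=10^{-5}$. Then $p_2=80(1-q)$ and $\theta=10^{-4}/(1-q)$.

We first sharpen the bound on $\Delta$. Integration by parts shows that
\[
\psi=E-1-s(E^2-2E)+\sqrt s\,EZ
\]
satisfies $\E[\psi f(\ln E+\sqrt sZ)]=\E f'(\ln E+\sqrt sZ)$ for smooth compactly supported $f$. Therefore $J(\ln E+\sqrt sZ)\le\E\psi^2=1-2s+8s^2$. Rescaling the identity in (\ref{eq:debruijn}) gives $\Delta\le p_1/2-p_1^2/2+4p_1^3/3$. Since $\E\ln(1+p_1E)\ge p_1-p_1^2$, (\ref{eq:r1}) yields
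\[
r_1\ge\tfrac12p_1-\tfrac12p_1^2-\tfrac43p_1^3\ge\tfrac12\ln(1+p_1)-\tfrac14p_1^2-\tfrac32p_1^3>0 .
\]
By (\ref{eq:r3}) with $A^2/Q=0.08$, we may take
\[
D=(0.626+0.04+0.025+1.734)\cdot10^{-13}=2.425\cdot10^{-13}.
\]

Next we bound $r_2$. Observing $X_2+\Xi$ is equivalent to observing $O=Ee^{2T}$. Let $f=(1-e^{-2})\min\{O,2e^2\}-2$. Direct integration gives
\[
\E[f|T=1]=e^2+e^{-2}-4>3.524,\qquad\E[e^f|T=0]\le1,
\]
\[
\E[e^f|T=1]\le\frac{e^2-1}{e^2-2}\,e^{2e^2-6}<7700 .
\]
The information $I(T;O)$ is at least $q$ times the relative entropy of $P_{O|T=1}$ with respect to $P_O$. By the variational formula for relative entropy,
\[
I(T;O)\ge q\big(3.524-\ln(1+7700q)\big)\ge3.447\cdot10^{-5}.
\]
Hence (\ref{eq:r2}) gives $\theta r_2\ge3.42\cdot10^{-9}>R^*$. Lemma~\ref{lem:mix} applies with $t\le\theta(2.425+0.609)\cdot10^{-13}<3.1\cdot10^{-17}$. This completes the proof.

\subsection{Asymptotic Analysis}
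The example removes a small part of the gap between Gaussian strategies and the outer bound. We now show that, asymptotically, score strategies remove all but a vanishing part of it. Consider parameters with
\begin{equation}\label{eq:regime}
0<P_2\le1,\qquad\frac BQ\le\frac{P_1}{P_2}\le\frac1{\sqrt{BQ}},
\end{equation}
where $B$ is large. Define
\begin{equation}\label{eq:omega}
\ell=\ln B,\qquad a^2=\max\Big\{8\ln\ell,\frac{P_2\ell}{54}\Big\},\qquad\omega=\frac{54a^2}\ell-P_2+\ell e^{-a^2/4}.
\end{equation}
Then $0<\omega\le(432\ln\ell+1)/\ell$, so $\omega\to0$ as $B\to\infty$, uniformly in $P_2$. For fixed $P_2$ and large $B$ we have $\omega=B^{-P_2/216}\ln B$. We have not optimized these constants.

\begin{theorem}\label{thm:asym}
There is an absolute constant $B_0$ such that, if (\ref{eq:regime}) holds with $B\ge B_0$, then
\begin{equation}\label{eq:sandwich}
\mathcal P(3\omega P_1/Q)\subseteq\cR^i\subseteq\cC\subseteq\mathcal P(0),
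\end{equation}
whereas
\begin{equation}\label{eq:gaussexact}
C_{2,\mathrm G}=R^*-\big(1-P_2+O(B^{-1/2})\big)\frac{P_1}{2Q}.
\end{equation}
Consequently,
\begin{equation}\label{eq:gap}
C_2-C_{2,\mathrm G}=\big(1-P_2+O(\omega)\big)\frac{P_1}{2Q}.
\end{equation}
The implied constants are absolute.
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:asym}.

\begin{corollary}\label{cor:strict}
For every $c\in(0,1)$ there is $Q_0$ such that $\RG$ is strictly smaller than $\cR^i$ whenever
\[
Q\ge Q_0,\qquad0<P_2\le c,\qquad Q^{-3/4}\le P_1/P_2\le Q^{-5/8}.
\]
Uniformly over these powers, $C_2/C_{2,\mathrm G}=1+(1-P_2+o(1))/Q$ as $Q\to\infty$.
\end{corollary}

\noindent\textbf{Proof:} Apply Theorem~\ref{thm:asym} with $B=Q^{1/4}$, and note that $R^*=(1+o(1))P_1/2$.

\medskip
\noindent\textit{Remarks:}
\begin{itemize}
\item Under (\ref{eq:regime}), the new bound can divide the sum rate $R^*-3\omega P_1/Q$ so that the uninformed encoder gets all of it. By (\ref{eq:gauss}), a pair in $\RG$ with that sum rate gives it a share of at most $P_2+O(\omega)$.
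\item For a fixed large $Q$, the powers in Corollary~\ref{cor:strict} can tend to zero, and the relative gain does not vanish as they do.
\item The threshold $P_2=1$ is sharp in the limit of small $P_1$ and large $Q$. The sum capacity is attained by partial state cancellation followed by Costa's code with some power $x\le P_1$ \cite[Theorem~4]{ylsp}. With $\tau=\mathrm{Var}\,Y_0\ge(\sqrt Q-\sqrt{P_1})^2$, that strategy has
\[
e^{2r_2}=1+P_2\Big(\frac1\tau+\frac x{1+x}\Big),\qquad e^{2r_3}=(1+x)\Big(1+\frac{P_2}\tau\Big).
\]
So $r_2\ge r_3$ if $P_2\big(\frac1{1+x}-\frac1\tau\big)\ge1$. For fixed $P_2>1$, small $P_1$ and large $Q$, it follows that $C_2=C_{2,\mathrm G}$.
\end{itemize}

\section{Conclusions}\label{sec:concl}
For some parameters, GDPC does not achieve the capacity region of the Gaussian MAC with one informed encoder. Power control and Gaussian vectors do not change this. A non-Gaussian dirty paper code, combined with on-off signaling at the uninformed encoder, gives a strictly larger inner bound for those parameters. In the regime (\ref{eq:regime}) it matches the known outer bound to within $o(P_1/Q)$. We have not determined the exact capacity region in this regime, nor whether the one-dimensional bound of \cite{kl}, optimized over all distributions, is tight for this channel.

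\appendices

\section{Proofs of Theorem~\ref{thm:gauss} and Proposition~\ref{prop:outer}}\label{app:gauss}

\subsection{Reduction to Scalars}
We use three standard matrix facts \cite{mirsky,moa}. Mirsky's inequality says that the ordered singular values of two matrices of the same size differ, in Euclidean norm, by at most the Frobenius norm $\|\cdot\|_F$ of the difference of the matrices. For positive semidefinite $\sm X,\sm Y$ with decreasingly ordered eigenvalues $\xi_i,\upsilon_i$,
\begin{equation}\label{eq:det}
\det(\sm I+\sm X\sm Y)\le\prod_i(1+\xi_i\upsilon_i),\qquad\det(\sm I+\sm X+\sm Y)\le\det(\sm I+\sm X)\det(\sm I+\sm Y).
\end{equation}

\begin{lemma}\label{lem:reduce}
For every Gaussian strategy of dimension $k$ there are numbers $x_i,y_i,s_i\ge0$ and $g_i\in[0,1]$, $1\le i\le k$, such that
\begin{equation}\label{eq:powers}
\sum_i\big(x_i+(s_i-\sqrt Q)^2\big)\le kp_1,\qquad\sum_iy_i\le kp_2,
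\end{equation}
and
\begin{subequations}\label{eq:red}
\begin{align}
2I(X_2;Y)&\le\sum_i\ln\Big(1+\frac{y_i}{1+s_i^2}\Big),\label{eq:reda}\\
2kr_1&\le\sum_i\Big[\ln(1+x_i)-\Big(g_i-\sqrt{\tfrac{x_i}{1+x_i}}\Big)_+^2\Big],\label{eq:redb}\\
2kr_2&\le2I(X_2;Y)+\sum_i\ln(1+y_ig_i^2).\label{eq:redc}
\end{align}
\end{subequations}
\end{lemma}

\noindent\textbf{Proof:} We may take all means to be zero. Write $S+X_1=\sm DS/\sqrt Q+X_0$, with $X_0$ independent of $S$. Let $x_i$ and $y_i$ be the eigenvalues of $\Cov(X_0)$ and $\Cov(X_2)$ in decreasing order. Let $s_i$ be the singular values of $\sm D$ in increasing order. Then $kp_1=\sum_ix_i+\|\sm D-\sqrt Q\,\sm I\|_F^2$, so Mirsky's inequality gives (\ref{eq:powers}). Since $\Cov(Y_0)\succeq\sm I+\sm D\sm D^T$, the first inequality in (\ref{eq:det}) gives (\ref{eq:reda}).

If $U$ is constant, take $g_i=0$. Otherwise, discard linear dependences so that $\Cov(U)$ is nonsingular. No nonzero linear functional of $U$ can equal one of $(S,Y_0)$. Indeed, independence of $U$ and $Z$ would force the coefficient of $Y_0$ to vanish, and then $I(U;S)$ would be infinite. So, after an invertible linear change of $U$,
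\[
U=\sm AS+\sm BY_0+N_0,
\]
with $N_0$ standard normal and independent of $(S,Y_0)$. Write $\E[S|Y_0]=\sm MY_0$ and $\sm K=\Cov(S|Y_0)$, which is nonsingular. Define
\[
\sm F=(\sm I+\sm A\sm K\sm A^T)^{-1/2},\qquad\sm G=\sm F\sm B+\sm F\sm A\sm M .
\]
Then $\sm FU$ is $\sm GY_0$ plus a standard normal vector independent of $Y_0$. The formula for a Gaussian posterior precision gives
\begin{subequations}
\begin{align}
\Cov(Y_0|U)^{-1}&=\Cov(Y_0)^{-1}+\sm G^T\sm G,\label{eq:pa}\\
\Cov(Y_0|S)^{-1}&=\Cov(Y_0)^{-1}+\sm M^T\sm K^{-1}\sm M,\label{eq:pb}\\
\Cov(Y_0|S,U)^{-1}&=(\sm I+\Cov(X_0))^{-1}+\sm B^T\sm B.\label{eq:pc}
\end{align}
\end{subequations}
All three left sides are at most $\sm I$, because $Z$ is independent of $(S,U,X_1)$.

Let $g_i^2$ be the eigenvalues of $\sm G^T\sm G$ in decreasing order. By (\ref{eq:pa}), $g_i\le1$. Since $2kr_2=\ln\det(\sm I+\Cov(X_2)\Cov(Y_0|U)^{-1})$, (\ref{eq:pa}) and both parts of (\ref{eq:det}) give (\ref{eq:redc}).

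By (\ref{eq:pc}) and $\sm F\preceq\sm I$, the $i$th largest singular value of $\sm F\sm B$ is at most $\sqrt{x_i/(1+x_i)}$. By (\ref{eq:pb}), $\sm K^{-1/2}\sm M$ has operator norm at most one. Mirsky's inequality for $\sm G$ and $\sm F\sm B$ now gives
\begin{align*}
\sum_i\Big(g_i-\sqrt{\tfrac{x_i}{1+x_i}}\Big)_+^2&\le\|\sm F\sm A\sm M\|_F^2\le\|\sm F\sm A\sm K^{1/2}\|_F^2=\mathrm{tr}(\sm I-\sm F^2)\\
&\le-\ln\det\sm F^2=2I(U;S|Y_0).
\end{align*}
Finally, $kr_1=I(U;Y_0|S)-I(U;S|Y_0)$ and $2I(U;Y_0|S)\le2I(X_1;Y_0|S)=\sum_i\ln(1+x_i)$. This proves (\ref{eq:redb}) and completes the proof.

\subsection{A Scalar Inequality}
\begin{lemma}\label{lem:scalar}
Under the hypotheses of Theorem~\ref{thm:gauss}, for all $x,y,s\ge0$ and $g\in[0,1]$,
\begin{multline*}
(1+\lambda)\ln\Big(1+\frac y{1+s^2}\Big)+\ln(1+x)-\Big(g-\sqrt{\tfrac x{1+x}}\Big)_+^2+\lambda\ln(1+yg^2)\\
\le\ln(1+P_1)+\frac{x+(s-\sqrt Q)^2-P_1}{1+P_1}+(1+\lambda+P_1)\frac yQ .
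\end{multline*}
\end{lemma}

\noindent\textbf{Proof:} Put $\zeta=2\sqrt{(\ln Q)/Q}$, so that $\lambda Q=1-2\zeta$ and $49/Q\le\zeta\le1/10$. Put $z=y/Q$ and $d(w)=w-\ln(1+w)\ge0$. For $w\ge0$,
\begin{equation}\label{eq:d}
d(w)\ge\frac{w^2}{2(1+w)}\ge\frac12\Big(\frac w{1+w}\Big)^2 .
\end{equation}

\emph{Step 1: state cancellation.} We claim that for every $\mu\in[0,1/6]$,
\begin{equation}\label{eq:cancel}
(1+\mu)\ln\Big(1+\frac y{1+s^2}\Big)-\frac{(s-\sqrt Q)^2}{1+P_1}\le(1+\mu)z-(1-\zeta)d(z).
\end{equation}
Let $b=s/\sqrt Q$ and $m=z/(1+z)$. The left side is at most $(1+\mu)\ln(1+z)+\Gamma$, where
\[
\Gamma=(1+\mu)\ln\Big(1+m\Big(\frac Q{1+s^2}-1\Big)\Big)-\frac Q2(1-b)^2 .
\]
If $b\ge1$, then $\Gamma\le0$. If $b<1/2$, then $\Gamma\le\frac76\ln Q-Q/8\le0$. If $1/2\le b<1$, then $b^{-2}-1\le6(1-b)$, so
\[
\Gamma\le7m(1-b)-\frac Q2(1-b)^2\le\frac{49m^2}{2Q}\le\zeta d(z).
\]
Since $(1+\mu)\ln(1+z)\le(1+\mu)z-d(z)$, the claim follows.

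\emph{Step 2: the remaining terms.} Put $w=(x-P_1)/(1+P_1)$, so that $\ln(1+x)=\ln(1+P_1)+w-d(w)$. By (\ref{eq:cancel}) with $\mu=\lambda$, it suffices to show that
\begin{equation}\label{eq:remain}
\lambda\ln(1+yg^2)-\Big(g-\sqrt{\tfrac x{1+x}}\Big)_+^2\le P_1z+d(w)+(1-\zeta)d(z).
\end{equation}

Suppose that $z\le\zeta$. Use $\ln(1+yg^2)\le yg^2$ and maximize over $g\ge0$. Since $\lambda y=(1-2\zeta)z\le\zeta$, the left side of (\ref{eq:remain}) is at most
\[
\frac{\lambda y}{1-\lambda y}\cdot\frac x{1+x}\le(1-\zeta)z\Big(P_1+\frac{w_+}{1+w_+}\Big)\le P_1z+d(w)+\frac{(1-\zeta)^2z^2}2 .
\]
The first inequality uses $1+x=(1+P_1)(1+w)$. The second uses the arithmetic-geometric mean inequality and (\ref{eq:d}). Also $d(z)\ge z^2/(2(1+\zeta))\ge(1-\zeta)z^2/2$, so (\ref{eq:remain}) holds.

Suppose that $z>\zeta$. The left side of (\ref{eq:remain}) is at most $\ln(1+Qz)/Q$. The ratio $\ln(1+Qz)/z$ decreases in $z$, and $d(z)/z$ increases. It is therefore enough to check $\ln(1+Qz)\le(1-\zeta)Qd(z)$ at $z=\zeta$. There,
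\[
(1-\zeta)Qd(\zeta)\ge\frac{1-\zeta}{1+\zeta}\cdot2\ln Q\ge\ln Q\ge\ln(1+Q\zeta).
\]
This completes the proof.

\subsection{Completion of the Proofs}
Apply Lemma~\ref{lem:scalar} to each index $i$ in Lemma~\ref{lem:reduce} and sum. Since $kr_3=kr_1+I(X_2;Y)$, every Gaussian strategy satisfies
\[
2(r_3+\lambda r_2)\le\ln(1+P_1)+\frac{p_1-P_1}{1+P_1}+(1+\lambda+P_1)\frac{p_2}Q .
\]
The right side is affine and increasing in $(p_1,p_2)$. Averaging over an admissible mixture and using $\lambda\le1/Q$ gives (\ref{eq:gauss}). Dropping $R_1$ and dividing by $1+\lambda$ gives (\ref{eq:gausshelper}). This proves Theorem~\ref{thm:gauss}.

By \cite[Theorem~2]{ylsp}, for every pair in $\cC$ there is $\rho\in[-1,0]$ such that, with $x=P_1(1-\rho^2)$ and $s=\sqrt Q+\rho\sqrt{P_1}$,
\[
R_1\le\tfrac12\ln(1+x),\qquad R_1+R_2\le\tfrac12\ln(1+x)+\tfrac12\ln\Big(1+\frac{P_2}{1+x+s^2}\Big).
\]
Here $x+(s-\sqrt Q)^2=P_1$. Add (\ref{eq:cancel}), with $\mu=0$ and $y=P_2$, to the inequality $\ln(1+x)\le\ln(1+P_1)+(x-P_1)/(1+P_1)$. This gives $R_1+R_2\le R^*$ and proves Proposition~\ref{prop:outer}.

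\section{Proof of Theorem~\ref{thm:asym}}\label{app:asym}
Put $v=P_1/P_2$. Throughout, $B$ exceeds a sufficiently large absolute constant. Condition (\ref{eq:regime}) gives
\begin{equation}\label{eq:basic}
Qv\ge B,\qquad Qv^2\le\frac1B,\qquad Q\ge B^3,\qquad P_1\le v\le B^{-2},\qquad\Big|\frac{2R^*}{P_1}-1\Big|\le\frac1B .
\end{equation}
In particular, Proposition~\ref{prop:outer} and Theorem~\ref{thm:gauss} apply. From (\ref{eq:omega}) we have $8\ln\ell\le a^2\le\ell/54$ and $B^{-1/2}\le\omega\le1$.

\subsection{The Score Strategy}
Choose
\[
p_1=\frac{54a^2}\ell\,v,\qquad p_2=Qv\omega,\qquad\theta=\frac{P_2}{p_2}.
\]
Then
\begin{equation}\label{eq:choices}
p_1\le v,\qquad0\le p_1-P_1\le v\omega,\qquad p_2\ge\sqrt B,\qquad p_1p_2\le1/B .
\end{equation}
Hence $\theta\le1/2$ and $\theta p_1\le P_1/p_2\le P_1$.

\emph{Informed encoder.} Put $M=2\ell/a^2\le\ell$. Let $\Xi_0$ have density proportional to
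\[
\exp\big(-x^2/2-M(x-a)_+^2/2\big).
\]
This density is at most $2e^{-M(x-a)_+^2/2}$ times the standard normal density. Therefore
\begin{equation}\label{eq:tails}
\Pr(\Xi_0>a)\le e^{-a^2/2},\qquad\Pr(\Xi_0\le-a)\le\tfrac12,\qquad\Pr(\Xi_0>2a)\le e^{-Ma^2/2}=\frac1B .
\end{equation}
The second derivative of the negative log-density is $1+M\mathbf 1\{x>a\}$. Its mean $J_0$ lies in $[1,2]$, and its variance is at most $\ell^2e^{-a^2/2}\le1$.

Take $\Xi=\sqrt{J_0/p_1}\,\Xi_0$ in Definition~\ref{def:score}. The informed encoder then has power $p_1$, and
\[
\sigma^2\le p_1^2\ell^2e^{-a^2/2}\le\min\{p_1^2,\ v^2\omega^2\}.
\]
In particular $r_1>0$, by (\ref{eq:r1}).

\emph{Uninformed encoder.} Put $A=3a\sqrt{J_0/p_1}$ and $X_2=A(T-q)$. Here $T$ is Bernoulli with mean $q\le1/2$, chosen so that $q(1-q)A^2=p_2$. By (\ref{eq:choices}), such a $q$ exists and satisfies
\[
\frac{p_1p_2}{18a^2}\le q\le\frac1B .
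\]

\emph{The rate $r_2$.} Observing $X_2+\Xi$ is equivalent to observing $\Xi_0+3aT$. By (\ref{eq:tails}), the event $\{\Xi_0+3aT>2a\}$ has probability at least $1/2$ given $T=1$, and at most $2/B$ overall. The relative entropy of Bernoulli$(\alpha)$ with respect to Bernoulli$(\beta)$ is at least $\alpha\ln(1/\beta)-\ln2$. Keeping only the term $T=1$ of the mutual information, and using data processing, we get
\[
I(X_2;X_2+\Xi)\ge q\Big(\frac12\ln\frac B2-\ln2\Big)\ge\frac{q\ell}3\ge\frac{p_1p_2\ell}{54a^2}=vp_2 .
\]
By (\ref{eq:r2}) and (\ref{eq:basic}), $\theta r_2\ge P_1\big(1-1/(2p_2)\big)\ge R^*$.

\emph{The rate $r_3$.} We have $A^2/Q\le\ell/(3Qv)\le\ell/(3B)$ and $p_2/Q\le v$. So the exponential in (\ref{eq:r3}) is at most $2$. By (\ref{eq:r1}) and (\ref{eq:r3}), Lemma~\ref{lem:mix} applies with
\[
D=\frac{\sigma^2}2+\frac{p_2}{2Q^2}+\frac{p_1}{2Q}+\frac{p_2^2}{2Q^2}\le v^2\omega^2+\frac vQ\le2v^2\omega^2,
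\]
where we used $v/Q\le v^2/B\le v^2\omega^2$. The loss (\ref{eq:loss}) satisfies
\[
t\le\frac52\,\theta v^2\omega^2=\frac52\,\frac{\omega P_1}Q .
\]
Thus $(0,R^*-3\omega P_1/Q)\in\cR^i$.

\emph{The other corner.} By (\ref{eq:costa}), Costa's strategy with powers $(P_1,P_2)$ achieves $R_1=\frac12\ln(1+P_1)$ together with
\[
R_2=I(X_2;Y)\ge\frac{P_2}{2(Q+3)}\ge\frac{P_2}{2Q}-\frac{3P_1}{2BQ}\ge\frac{P_2}{2Q}-\frac{3\omega P_1}Q .
\]
Here we used $I(X_2;Y)\le r_2$. The region $\cR^i$ is convex and closed under lowering rates, so it contains $\mathcal P(3\omega P_1/Q)$. With Theorem~\ref{thm:inner} and Proposition~\ref{prop:outer}, this proves (\ref{eq:sandwich}).

\subsection{The Best Gaussian Rate}
By (\ref{eq:basic}), $\lambda Q=1-O(1/B)$ and $P_2/Q^2\le P_1/(BQ)$. So (\ref{eq:gausshelper}) gives
\[
C_{2,\mathrm G}\le R^*-\big(1-P_2-O(1/B)\big)\frac{P_1}{2Q}.
\]

For the reverse bound, use Costa's strategy with
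\[
p_1=(1+B^{-1/2})v,\qquad p_2=Q(p_1-P_1).
\]
Then $p_2\ge\sqrt B$, $\theta=P_2/p_2\le B^{-1/2}$, $\theta p_1\le P_1$ and $p_1p_2\le4/B$. By (\ref{eq:costa}) and (\ref{eq:basic}),
\[
\theta r_2\ge\tfrac12P_1(1+B^{-1/2})\big(1-O(1/B)\big)\ge R^* .
\]
Again by (\ref{eq:costa}), Lemma~\ref{lem:mix} applies with $D=p_2/Q^2+p_2^2/(4Q^2)$. The loss is
\[
t=\frac{P_2}{Q^2}+\frac{P_2(p_1-P_1)}{4Q}\Big(1+\frac1{1-\theta}\Big)=\big(1-P_2+O(B^{-1/2})\big)\frac{P_1}{2Q}.
\]
This proves (\ref{eq:gaussexact}). Since $B^{-1/2}\le\omega$, (\ref{eq:gap}) follows from (\ref{eq:sandwich}) and (\ref{eq:gaussexact}). This completes the proof.

\begin{thebibliography}{99}

\bibitem{kl} S.~P. Kotagiri and J.~N. Laneman, ``Multiaccess channels with state known to some encoders and independent messages,'' \emph{EURASIP J. Wireless Commun. Netw.}, article 450680, 2008; arXiv:cs/0607102.

\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inform. Theory}, vol.~29, no.~3, 1983.

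\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inform. Theory}, vol.~9, no.~1, 1980.

\bibitem{pzek} T.~Philosof, R.~Zamir, U.~Erez, and A.~Khisti, ``Lattice strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, no.~8, 2011; arXiv:0904.1892.

\bibitem{sun} Y.~Sun, R.~Duan, Y.~Liang, A.~Khisti, and S.~Shamai, ``Capacity characterization for state-dependent Gaussian channel with a helper,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, no.~12, 2016.

\bibitem{ylsp} W.~Yang, Y.~Liang, S.~Shamai, and H.~V. Poor, ``State-dependent Gaussian multiple access channels: New outer bounds and capacity results,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, no.~12, 2018. Numbering follows arXiv:1705.01640.

\bibitem{az} E.~Abbe and L.~Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, no.~2, 2012.

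\bibitem{cnnw} M.~Costa, C.~Nair, D.~Ng, and Y.~N. Wang, ``On the structure of certain non-convex functionals and the Gaussian Z-interference channel,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2020.

\bibitem{liu} J.~Liu, ``Stability of the Gaussian stationary point in the Han-Kobayashi region for Z-interference channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~69, 2023.

\bibitem{hk} ``A counterexample to the conjectured optimality of Gaussian Han-Kobayashi coding,'' arXiv:2612.24778, 2026.

\bibitem{verdu} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inform. Theory}, vol.~36, no.~5, 1990.

\bibitem{stam} A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inform. Control}, vol.~2, 1959.

\bibitem{mirsky} L.~Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.}, vol.~11, 1960.

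\bibitem{moa} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

\end{thebibliography}

\end{document}
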